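\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb, cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\linhull}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}

\title{Hoffman's theorem for piecewise affine systems\\ and their nonlinear perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hoffman's error bound for a linear system holds with one constant for all consistent right-hand sides. We determine
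which nonconvex piecewise affine systems share this property. Every such system, with all its constant terms regarded as
parameters, reduces to an equation $Ax + B|x| = q$. We prove that it has an error bound independent of the parameters if
and only if the convex hull of the range of the directional derivative is the same at any two solutions with the same
$q$, and we give an explicit constant. Nothing is assumed about dimensions, ranks, or convexity of the set of consistent
parameters. Recognising this property is coNP-complete, whereas recognising a global error bound for one fixed
right-hand side is $\Pi_2^p$-complete. We then obtain necessary and sufficient conditions for the local version of the
property for all nonlinear maps that admit a piecewise linear strict approximation. For smooth equalities and
inequalities these conditions turn out to be exactly the relaxed constant positive linear dependence constraint
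qualification.
\end{abstract}

\section{Introduction}

Systems of piecewise affine equalities and inequalities include linear complementarity problems, optimality conditions
of quadratic programs, linear complementarity constraints, and equations defined by ReLU networks. Each of them can be
built from affine functions by finitely many maxima and minima \cite{GorokhovikZorko} or, equivalently, absolute values
\cite{Griewank}.

Hoffman's theorem \cite{Hoffman} makes two assertions about a linear system: the residual bounds the distance to the
solution set on the whole space, and the constant in this bound does not depend on the right-hand side. The piecewise
affine counterpart of the first assertion is well understood. Robinson \cite{Robinson} proved an error bound at points
with a small residual, and Gowda \cite{Gowda} characterised the systems for which it is global. Dolgopolik
\cite{Dolgopolik}, whose paper is our starting point, estimated Robinson's threshold, treated bounded and unbounded test
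sets, and obtained in this way a version of Hoffman's theorem for piecewise affine systems. All these results concern
one fixed system, and their constants depend on its constant terms.

It is the second assertion that makes Hoffman's theorem a stability theorem, since it says that the solution set is a
Lipschitz function of the right-hand side wherever it is nonempty. We call such a bound \textit{uniform}. It fails
already for the equation $\max\{x, 0\} = q$. When the set of consistent right-hand sides is convex, uniform bounds are
characterised by openness \cite{GowdaSznajder} and, locally, by projectional coderivatives \cite{Meng,YaoYang}.
Sufficient conditions relative to more general sets were given in \cite{Benko}. For the square linear complementarity
problem the property defines the class of Lipschitzian matrices, which was studied in \cite{MPSab,MPSri,Stone}. We know
of no published criterion for systems of arbitrary shape whose set of consistent right-hand sides may be nonconvex.

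Our goal is to describe \textit{all} piecewise affine systems for which Hoffman's theorem holds in full, and all
higher-order perturbations under which it survives locally. A piecewise affine system whose constant terms are
parameters reduces to an equation $F(x) := Ax + B|x| = q$ with rectangular matrices. With a point $x$ we associate a
convex polyhedral cone $C(x)$, which is read off from the signs of $x$ and the columns of $B \pm A$. Our first main
result (Theorem~\ref{thrm:Main}) states that $F$ has a uniform error bound if and only if
\[
  F(x) = F(y) \implies C(x) = C(y).
\]
The cone $C(x)$ is only the convex hull of the set of directions in which $F$ can move from $x$. The substance of the
theorem is that these convex hulls nevertheless decide the question. Consequently, failure of a uniform bound has a
short certificate that can be checked by linear programming. In contrast, the criterion of \cite{Gowda,Dolgopolik} for
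a single right-hand side is $\Pi_2^p$-complete (Theorem~\ref{thrm:Complexity}).

Our second main result (Theorem~\ref{thrm:Nonlinear}) concerns maps $\Phi = F + R$, where $F$ is any piecewise linear map
and $R$ has zero strict derivative at the reference point. This class covers smooth constraint systems, nonlinear
complementarity constraints, and variational inequalities over polyhedra. We prove that $\Phi$ has a local uniform error
bound if and only if $F$ has one and certain equations that are redundant for $F$ remain redundant for $\Phi$. The best
constants then coincide. The theorem includes the situations of the Lyusternik--Graves and constant rank theorems, and
it identifies the maps $F$ for which no condition on $R$ is needed (Corollary~\ref{crlr:Robust}).

For smooth equalities and inequalities we deduce that a uniform error bound is \textit{equivalent} to the relaxed
constant positive linear dependence condition (RCPLD) of Andreani, Haeser, Schuverdt and Silva \cite{Andreani}, which
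goes back to Qi and Wei \cite{QiWei}. It was known that RCPLD implies an error bound for a fixed system \cite{Andreani},
and a parametric error bound under additional convexity or inner semicontinuity assumptions \cite{Mehlitz}. We have not
seen the converse in the literature.

Section~\ref{sect:Prelim} collects known results. Section~\ref{sect:Cones} contains the reduction to absolute value
equations and two lemmas on directional derivatives. Piecewise affine systems are studied in Section~\ref{sect:PA} and
their nonlinear perturbations in Section~\ref{sect:Nonlinear}. Section~\ref{sect:Smooth} applies the results to smooth
equalities and inequalities.

\section{Preliminaries}
\label{sect:Prelim}

Throughout, $\| \cdot \|$ is the Euclidean norm, $\dist$ is the corresponding distance, and $\| \cdot \|_1$ is the
$\ell_1$ norm. The vectors $|x|$, $x^+ = \max\{x, 0\}$ and $x^- = \max\{-x, 0\}$ are defined coordinate-wise. We write
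$\co$ for the convex hull and $\cone$ for the convex conic hull.

\begin{theorem}[Hoffman \cite{Hoffman}]
For every matrix $A$ there is $\tau > 0$ such that
$\tau \dist(x, \{ y \mid Ay \le b \}) \le \| (Ax - b)^+ \|$ for all $x$ and all $b$ for which the system $Ay \le b$ is
consistent.
\end{theorem}

We also use the following related fact \cite[Lemma~5]{Dolgopolik}: for polyhedral convex cones $P$ and $P'$ there is
$\gamma > 0$ such that
\begin{equation} \label{eq:TwoCones}
  \dist(p, P \cap P') \le \gamma \dist(p, P') \quad \forall p \in P.
\end{equation}

\begin{theorem}[Motzkin; see {\cite[Sections~18 and 19]{Rockafellar}}]
A nonempty polyhedral set that contains no lines is the sum of the convex hull of its vertices and its recession cone.
\end{theorem}

\begin{theorem}[Gowda \cite{Gowda}; see also {\cite[Section~4.3]{Dolgopolik}}] \label{thrm:Gowda}
Let $G \colon \R^d \to \R^m$ be piecewise affine with a nonempty zero set $\Omega$, and let
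$G^{\infty}(z) = \lim_{t \to +\infty} G(tz)/t$. There is $\tau > 0$ with $\tau \dist(x, \Omega) \le \| G(x) \|$ for all
$x$ if and only if for every zero $z$ of $G^{\infty}$ there is $x$ such that $x + tz \in \Omega$ for all $t \ge 0$.
\end{theorem}

The property studied in this paper is the following one.

\begin{definition}
A continuous map $\Phi \colon \R^d \to \R^m$ has a \textit{uniform error bound} with constant $\tau > 0$ on a set
$U \subseteq \R^d$ if
\[
  \tau \dist\big( x, \Phi^{-1}(\Phi(y)) \big) \le \| \Phi(x) - \Phi(y) \| \quad \forall x, y \in U.
\]
The bound is \textit{global} if $U = \R^d$. It holds \textit{near} $\overline{x}$ if $U$ is a neighbourhood of
$\overline{x}$.
\end{definition}

\section{Absolute value representation and cones of directional derivatives}
\label{sect:Cones}

By the Gorokhovik--Zorko theorem \cite{GorokhovikZorko}, each component of a piecewise affine map is a minimum of maxima
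of finitely many affine functions. Use the identity $2\max\{a, b\} = a + b + |a - b|$ and name the arguments of the
absolute values $z_1, z_2, \ldots$ in the order of evaluation. Any piecewise affine system in the unknown $u$ then takes
the abs-normal form of \cite{Griewank}:
\begin{equation} \label{eq:AbsNormal}
  G_c(u) := J_1 u + Y_1 |z| = b, \quad H_c(u) := J_2 u + Y_2 |z| \le p, \quad
  \text{where } z = c + J_0 u + Y_0 |z|.
\end{equation}
Here $Y_0$ is strictly lower triangular, so $z = z(u, c)$ is a globally Lipschitz function. The vectors $c$, $b$ and $p$
collect the constant terms of the system, and we regard all of them as parameters. Let $\Omega(c, b, p)$ be the set of
solutions $u$.

\begin{lemma} \label{lem:Reduction}
There is $\tau > 0$ such that
\begin{equation} \label{eq:SystemBound}
  \tau \dist(u, \Omega(c, b, p)) \le \| G_c(u) - b \| + \| (H_c(u) - p)^+ \|
\end{equation}
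for all $u$ and all $(c, b, p)$ with $\Omega(c, b, p) \ne \emptyset$ if and only if the map
\[
  F(u, z, s) = \big( z - J_0 u - Y_0 |z|, \; J_1 u + Y_1 |z|, \; J_2 u + Y_2 |z| + |s| \big)
\]
has a global uniform error bound.
\end{lemma}

\begin{proof}
The set $\Omega(c, b, p)$ is the projection of $F^{-1}(c, b, p)$ onto the $u$-space. For $z = z(u, c)$ and
$s = (p - H_c(u))^+$ we have $F(u, z, s) - (c, b, p) = (0, G_c(u) - b, (H_c(u) - p)^+)$. Hence a uniform bound for $F$
implies \eqref{eq:SystemBound}.

Conversely, assume \eqref{eq:SystemBound}, let $(c, b, p)$ be in the range of $F$, and put
$\varepsilon = \| F(u, z, s) - (c, b, p) \|$. Then $z = z(u, c')$ with $\| c' - c \| \le \varepsilon$, so the right-hand
side of \eqref{eq:SystemBound} is $O(\varepsilon)$. Take $u_* \in \Omega(c, b, p)$ with $u_* - u = O(\varepsilon)$ and put
$z_* = z(u_*, c)$. Choose $s_*$ in a closed orthant containing $s$ so that $|s_*| = p - H_c(u_*)$. Then
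$F(u_*, z_*, s_*) = (c, b, p)$ and $(u_*, z_*, s_*) - (u, z, s) = O(\varepsilon)$. All implied constants depend only on
$\tau$ and the matrices.
\end{proof}

Thus it suffices to study \textit{absolute value maps}
\begin{equation} \label{eq:AVMap}
  F(x) = Ax + B|x| = \sum_{i = 1}^d \big( x_i^+ v_{i,+} + x_i^- v_{i,-} \big), \qquad A, B \in \R^{m \times d},
\end{equation}
where $v_{i,\pm}$ is the $i$th column of $B \pm A$.

Some of our results hold for a wider class. We call $F \colon \R^d \to \R^m$ \textit{piecewise linear} if there are unit
vectors $l_1, \ldots, l_N$ such that $F$ is linear on each \textit{cell}
$\{ x \mid \pm \langle l_i, x \rangle \ge 0, \: i = 1, \ldots, N \}$. These are the positively homogeneous piecewise
affine maps \cite{GorokhovikZorko}. For the map \eqref{eq:AVMap} we take the coordinate vectors as $l_i$. The
\textit{sign vector} of $x$ is $(\sgn \langle l_i, x \rangle)_i$, and we put
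\[
  \mu(x) = \min\big\{ |\langle l_i, x \rangle| \bigm| \langle l_i, x \rangle \ne 0 \big\},
  \qquad \min \emptyset = +\infty.
\]
The directional derivative $F'(x; \cdot)$ is piecewise linear and depends only on the sign vector of $x$. If
$\| h \| < \mu(x)$, then the segment $[x, x + h]$ lies in one cell, so
\begin{equation} \label{eq:Exact}
  F(x + h) = F(x) + F'(x; h) \quad \text{whenever } \| h \| < \mu(x).
\end{equation}
We write $x \circ h$ for any point $x + \varepsilon h$ with $\varepsilon > 0$ and $\varepsilon \| h \| < \mu(x)$. Its sign
vector does not depend on $\varepsilon$, and \eqref{eq:Exact} gives
\begin{equation} \label{eq:SecondExact}
  F'(x; h + k) = F'(x; h) + F'(x \circ h; k) \quad \text{for all sufficiently small } k.
\end{equation}
Define
\[
  K(x) = F'(x; \R^d), \qquad C(x) = \co K(x), \qquad \Lambda(x) = \{ w \mid K(x) + \R w \subseteq K(x) \}.
\]
The set $K(x)$ is a finite union of polyhedral cones, $C(x)$ is a polyhedral convex cone, and $\Lambda(x)$ is a linear
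subspace contained in $K(x)$. By homogeneity $F'(x; h + tx) = F'(x; h) + t F(x)$ for all real $t$, so
\begin{equation} \label{eq:ValueInLambda}
  F(x) \in \Lambda(x).
\end{equation}

For an absolute value map put $Z(x) = \{ i \mid x_i = 0 \}$ and $L(x) = \linhull\{ v_{i, \sgn x_i} \mid x_i \ne 0 \}$.
Then
\begin{equation} \label{eq:ConesExplicit}
\begin{split}
  K(x) &= L(x) + \{ F(h) \mid h_i = 0 \text{ for } i \notin Z(x) \}, \\
  C(x) &= L(x) + \cone\{ v_{i,+}, v_{i,-} \mid i \in Z(x) \}.
\end{split}
\end{equation}

The next lemma recovers information about $K$ from the convex cones $C$. It is an instance of the classical proximal
normal criterion for flow invariance (see \cite[Chapter~4]{CLSW}), and we include the short proof.

\begin{lemma} \label{lem:Invariance}
Let $F$ be piecewise linear. If $w \in C(x \circ h)$ for every $h \in \R^d$, then $K(x) + w \subseteq K(x)$.
\end{lemma}

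\begin{proof}
Fix $v \in K(x)$ and consider the locally Lipschitz function $\psi(t) = \dist(v + tw, K(x))^2$. For a given $t$, let
$F'(x; h)$ be a point of $K(x)$ nearest to $v + tw$, and put $\xi = v + tw - F'(x; h)$. By \eqref{eq:SecondExact}, the
function $\langle \xi, \cdot \rangle$ is nonpositive on $K(x \circ h)$, hence on $C(x \circ h)$. Thus
$\langle \xi, w \rangle \le 0$ and
\[
  \psi(t + s) \le \| \xi + sw \|^2 \le \psi(t) + s^2 \| w \|^2 \quad \forall s \ge 0.
\]
So $\psi' \le 0$ almost everywhere, and $\psi(1) \le \psi(0) = 0$.
\end{proof}

\begin{lemma} \label{lem:Derivatives}
Let a piecewise linear map $F$ have a global uniform error bound with constant $\tau$. Then:
\begin{enumerate}
\item each map $F'(x; \cdot)$ has a global uniform error bound with constant $\tau$;
\item if $K(x) = K(y)$ and $F'(x; h) - F'(y; k) \in \Lambda(x)$, then $K(x \circ h) = K(y \circ k)$.
\end{enumerate}
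\end{lemma}

\begin{proof}
1. Apply the bound for $F$ to the points $x + \varepsilon h$ and $x + \varepsilon k$. The resulting solution is within
$O(\varepsilon)$ of $x$. For small $\varepsilon$, formula \eqref{eq:Exact} therefore applies to all three points, and it
remains to divide by $\varepsilon$.

2. We claim that
\[
  K(x \circ h) = \{ w \mid F'(x; h) + tw \in K(x) \text{ for all small } t > 0 \}.
\]
The inclusion $\subseteq$ follows from \eqref{eq:SecondExact}. If $w$ belongs to the right-hand side, the first statement
gives $k_t \to 0$ with $F'(x; h + k_t) = F'(x; h) + tw$, and then $tw = F'(x \circ h; k_t)$ for small $t$. This proves the
claim. The right-hand side depends only on $K(x)$ and on the class of $F'(x; h)$ modulo $\Lambda(x)$, which yields the
second statement.
\end{proof}

\section{Uniform error bounds for piecewise affine systems}
\label{sect:PA}

In this section $F$ is piecewise linear and $\Omega(q) = F^{-1}(q)$. We first characterise uniform error bounds by the
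nonconvex cones $K(x)$. We then show that for absolute value maps these cones can be replaced by their convex hulls.

\subsection{Uniform error bounds: general conditions}

There are finitely many maps $F'(x; \cdot)$, and each is linear on finitely many polyhedral cones that cover $\R^d$. By
Hoffman's theorem there is therefore $\kappa > 0$ such that, for all $x$,
\begin{equation} \label{eq:Kappa}
  \text{every } w \in K(x) \text{ equals } F'(x; h) \text{ for some } h \text{ with } \| h \| \le \kappa \| w \|.
\end{equation}

\begin{lemma} \label{lem:Lifting}
Suppose that $K(x) = K(y)$ whenever $F(x) = F(y)$. If the segment $[F(x), q]$ lies in the range of $F$, then
$\dist(x, \Omega(q)) \le \kappa \| q - F(x) \|$.
\end{lemma}

\begin{proof}
Put $w = q - F(x)$. The set of $t \in [0, 1]$ for which there is $u$ with $F(u) = F(x) + tw$ and
$\| u - x \| \le \kappa t \| w \|$ is closed and contains $0$. Let $t$ be its maximum, let $u$ be a corresponding point,
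and suppose that $t < 1$.

There is a cell $O$ such that $F(O)$ contains $F(x) + t_n w$ for a sequence $t_n > t$ converging to $t$. The cone $F(O)$
is closed, so there are $y, y' \in O$ with $F(y) = F(u)$ and $F(y') = F(x) + t_1 w$. Then
$F'(y; y' - y) = (t_1 - t) w$, whence $w \in K(y) = K(u)$. Choose $h$ with $F'(u; h) = w$ and
$\| h \| \le \kappa \| w \|$. For small $\varepsilon > 0$ the point $u + \varepsilon h$ contradicts the maximality of $t$.
\end{proof}

For maps with a convex range, the equivalence of the first two statements below is due to Gowda and Sznajder
\cite{GowdaSznajder}. Here homogeneity takes the place of convexity.

\begin{proposition} \label{prp:General}
For a piecewise linear map $F$ the following statements are equivalent:
\begin{enumerate}
\item $F$ has a global uniform error bound;
\item $\Omega(\cdot)$ is lower semicontinuous on the range of $F$, that is, $\dist(y, \Omega(q)) \to 0$ for every $y$ as
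$q \to F(y)$ within this range;
\item $K(x) = K(y)$ whenever $F(x) = F(y)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first statement clearly implies the second. Assume the second, and let $F(x) = F(y)$ and $h \in \R^d$. There are
points $y_t \to y$, as $t \downarrow 0$, with $F(y_t) = F(x + th)$. By \eqref{eq:Exact},
$t F'(x; h) = F'(y; y_t - y)$ for small $t$. Thus $K(x) \subseteq K(y)$, and the third statement follows by symmetry.

Assume the third statement. Let $p = F(x)$ and $q = F(y)$ lie in the images $P$ and $P'$ of two cells. By
\eqref{eq:TwoCones} there is $p' \in P \cap P'$ with $\| p - p' \| \le \gamma \| p - q \|$, where one $\gamma$ serves all
pairs of cells. The segments $[p, p']$ and $[p', q]$ lie in the range of $F$. Two applications of
Lemma~\ref{lem:Lifting} give $\dist(x, \Omega(q)) \le \kappa (2\gamma + 1) \| p - q \|$.
\end{proof}

In particular, if the uniform bound fails, then so does every uniform H\"older bound.

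\subsection{Uniform error bounds: a convex criterion}

Now let $F \ne 0$ be the absolute value map \eqref{eq:AVMap}. Let $V$ be the $m \times 2d$ matrix with columns
$v_{i,\pm}$, let $\nu$ be the largest norm of a column, and put
\[
  \chi = \max\big\{ \| t \|_1 \bigm| \| Vt \| \le 1, \text{ the columns of } V \text{ with } t_j \ne 0
  \text{ are linearly independent} \big\}.
\]
This is the kind of quantity that bounds Hoffman's constant for linear systems. Note that $\chi \nu \ge 1$. By
Carath\'eodory's theorem, \eqref{eq:Kappa} holds with $\kappa = \chi$.

\begin{theorem} \label{thrm:Main}
For a nonzero absolute value map $F$ the following statements are equivalent:
\begin{enumerate}
\item $F$ has a global uniform error bound;
\item $F$ has a global uniform error bound with constant $1/(\chi^2 \nu)$;
\item $C(x) = C(y)$ whenever $F(x) = F(y)$; \label{st:Convex}
\item for every $\lambda \in \R^m$, if $y$ is a local minimiser of $\langle \lambda, F(\cdot) \rangle$, then so is every
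$x$ with $F(x) = F(y)$. \label{st:Multiplier}
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:Reduction}, this theorem decides the validity of \eqref{eq:SystemBound} for every system
\eqref{eq:AbsNormal}. The main step of the proof is the following lemma.

\begin{lemma} \label{lem:Convexification}
Let $F$ be an absolute value map such that $C(x) = C(y)$ whenever $F(x) = F(y)$. Then $K(x) = K(y)$ whenever
$F(x) = F(y)$.
\end{lemma}

\begin{proof}
We repeatedly use the identity
\begin{equation} \label{eq:Additive}
  F(x + h) = F(x) + F(h) \quad \text{if } x_i h_i \ge 0 \text{ for all } i.
\end{equation}
Fix $x$ and $y$ with $F(x) = F(y)$.

\textbf{Step 1.} \textit{If $Z(y) \subseteq Z(x)$, then $K(x) \subseteq K(y)$.} Put
\[
  W = L(x) + \cone\{ v_{i,+}, v_{i,-} \mid i \in Z(x) \setminus Z(y) \}.
\]
If $h$ is supported on $Z(y)$, then $F(x + \varepsilon h) = F(y + \varepsilon h)$ by \eqref{eq:Additive}, and hence
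$C(y \circ h) = C(x \circ h) \supseteq W$. The sign vector of $y \circ h$ does not depend on the coordinates of $h$
outside $Z(y)$. Therefore $W \subseteq C(y \circ h)$ for all $h \in \R^d$, and Lemma~\ref{lem:Invariance} gives
$K(y) + W \subseteq K(y)$.

By \eqref{eq:ConesExplicit}, each element of $K(x)$ has the form $F(h) + w$ with $h$ supported on $Z(y)$ and $w \in W$.
Since $F(h) \in K(y)$, this element belongs to $K(y)$.

\textbf{Step 2.} \textit{If $Z(y) \subseteq Z(x)$, then $K(y) \subseteq K(x)$.} Let $h \in \R^d$. By Step~1 there is $k$
with $F'(x; h) = F'(y; k)$. Then $F(x + \varepsilon h) = F(y + \varepsilon k)$ for small $\varepsilon > 0$, and so
\[
  C(x \circ h) = C(y \circ k) \supseteq L(y).
\]
Lemma~\ref{lem:Invariance} gives $K(x) + L(y) \subseteq K(x)$. Each element of $K(y)$ has the form $F(h) + w$ with
$w \in L(y)$ and $h$ supported on $Z(y) \subseteq Z(x)$. Since $F(h) \in K(x)$, this element belongs to $K(x)$.

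\textbf{Step 3.} \textit{The general case.} Put $h_i = x_i$ for $i \in Z(y)$ and $k_i = y_i$ for $i \in Z(x)$, and let all
other coordinates of $h$ and $k$ be zero. By \eqref{eq:Additive}, $F$ takes equal values at the two members of each of
the pairs
\[
  (x + h, \: y + h), \qquad (y + h + k, \: x + h + k), \qquad (x + k, \: y + k).
\]
These pairs have the same sign vectors as $(x, y \circ x)$, $(y \circ x, x \circ y)$ and $(x \circ y, y)$, respectively.
Moreover, $Z(x \circ y) = Z(y \circ x) = Z(x) \cap Z(y)$. Steps 1 and 2 therefore apply to each pair, and
$K(x) = K(y \circ x) = K(x \circ y) = K(y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm:Main}]
By \eqref{eq:Exact}, a point $y$ is a local minimiser of $\langle \lambda, F(\cdot) \rangle$ if and only if
$\langle \lambda, \cdot \rangle \ge 0$ on $C(y)$. A closed convex cone is determined by its dual, so statements 3 and 4
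are equivalent. Statement 2 implies statement 1, which implies statement 3 by Proposition~\ref{prp:General}.

Assume statement 3. By Lemma~\ref{lem:Convexification}, we may apply Lemma~\ref{lem:Lifting} with $\kappa = \chi$. Write
$\widehat{x} = (x^+, x^-)$, so that $F(x) = V \widehat{x}$. Given $x$ and $y$, put $z = \widehat{y} - \widehat{x}$ and
$r = Vz = F(y) - F(x)$. The polyhedral set
\[
  Q = \{ t \in \R^{2d} \mid Vt = r, \; t_j \in \R_+ z_j \text{ for all } j \}
\]
contains $z$ and contains no lines. Its vertices are supported on linearly independent columns of $V$. By Motzkin's
theorem, $z = t + t'$, where $t \in Q$, $\| t \|_1 \le \chi \| r \|$, $Vt' = 0$, and $t'_j \in \R_+ z_j$ for all $j$. In
particular, $t^- \le z^- \le \widehat{x}$ and $t^+ \le z^+ \le \widehat{y}$.

Hence there are points $x'$ and $y'$ with $\widehat{x'} = \widehat{x} - t^-$ and $\widehat{y'} = \widehat{y} - t^+$. They
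satisfy $F(y') - F(x') = V(z - t) = 0$. The points $y'$ and $y$ lie in one closed orthant, so the segment $[F(x'), F(y)]$
lies in the range of $F$. Its length is $\| V t^+ \| \le \nu \| t^+ \|_1$. Lemma~\ref{lem:Lifting} now gives
\[
  \dist(x, \Omega(F(y))) \le \| t^- \|_1 + \chi \nu \| t^+ \|_1 \le \chi \nu \| t \|_1 \le \chi^2 \nu \| r \|,
\]
which is statement 2.
\end{proof}

A linear system $Ju \le q$ corresponds to $F(u, s) = Ju + |s|$. In this case $\langle \lambda, F(\cdot) \rangle$ has a
local minimiser only if it is convex. So statement~\ref{st:Multiplier} holds, in agreement with Hoffman's theorem. In
general the local minimisers need not be global ones, as the following example shows.

\begin{example} \label{ex:Nonconvex}
Let $F(x) = (x_1, |x_2| + |x_3| - |x_1|)$. Its range $\{ q \mid q_2 \ge -|q_1| \}$ is not convex, and $F$ is neither open
nor injective. If $(x_2, x_3) \ne 0$, then $C(x) = \R^2$. Otherwise $\Omega(F(x)) = \{ x \}$. Hence $F$ has a global
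uniform error bound.

The map $F(x) = (x_1, x_2^+ + x_3^+ - |x_1|)$ has the same range but no uniform error bound. Indeed, it takes the same
value at $x = (1, 0, 0)$ and $y = (1, -1, -1)$, while $C(x)$ is a half-plane and $C(y)$ is a line.
\end{example}

It is essential that the constants inside the absolute values in \eqref{eq:AbsNormal} are parameters too. If they are
frozen, convex hulls no longer suffice.

\begin{example}
For $(a, b) \in \R^2$ put $\xi = |a| - 1$ and $\eta = |\xi| + |b|$, and let
\[
  G(a, b) = \big( \xi, \; b, \; 2|\xi| - 2|b| + \max\{ -\eta, \min\{ a, \eta \} \} \big).
\]
The only two distinct points with the same image are $(\pm 1, 0)$. The ranges of the directional derivatives at these
points are the graphs of $3|\xi| - |b|$ and $|\xi| - 3|b|$. Both have convex hull $\R^3$. However, they meet only at the
origin, so $G^{-1}$ is not lower semicontinuous on the range of $G$.
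\end{example}

\subsection{Complexity of verification}

Uniform error bounds turn out to be easier to recognise than error bounds for a single system, unless the polynomial
hierarchy collapses. The same class $\Pi_2^p$ was recently shown to govern surjectivity of ReLU networks
\cite{Myrisiotis}, where universal variables are likewise encoded by signs.

\begin{theorem} \label{thrm:Complexity}
Let $F(x) = Ax + B|x|$, and let all data be rational.
\begin{enumerate}
\item Given $A$ and $B$, it is coNP-complete to decide whether $F$ has a global uniform error bound.
\item Given $A$, $B$ and $q$ with $\Omega(q) \ne \emptyset$, it is $\Pi_2^p$-complete to decide whether there is
$\tau > 0$ such that $\tau \dist(x, \Omega(q)) \le \| F(x) - q \|$ for all $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part 1.} By Theorem~\ref{thrm:Main}, a negative answer is certified by two sign vectors. One checks by linear
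programming that they are attained by points $x, y$ with $F(x) = F(y)$, and that one of the generators of $C(x)$ given by
\eqref{eq:ConesExplicit} is not in $C(y)$. So the problem is in coNP.

Given positive integers $w_1, \ldots, w_n$, it is NP-complete to decide whether $\langle \beta, w \rangle = 0$ for some
$\beta \in \{ \pm 1 \}^n$ (the partition problem \cite{GareyJohnson}). Put
\[
  F(s, x, t) = \big( |s| - \| x \|_1, \; x + tw \big), \qquad (s, x, t) \in \R \times \R^n \times \R.
\]
For $\lambda = (\alpha, \beta)$ we have
\[
  \langle \lambda, F \rangle = \alpha |s| + \sum_{i = 1}^n (\beta_i x_i - \alpha |x_i|) + t \langle \beta, w \rangle.
\]
This function has a local minimiser only if $\alpha \ge 0$, $|\beta_i| = \alpha$ for all $i$, and
$\langle \beta, w \rangle = 0$. If there is no partition, this forces $\lambda = 0$, and statement~\ref{st:Multiplier} of
Theorem~\ref{thrm:Main} holds.

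If $\beta$ is a partition, then $(0, \beta, 0)$ is a local minimiser for $\lambda = (1, \beta)$. The map $F$ is constant
on the points $(0, \beta - tw, t)$ with $0 \le t \le \min\{ 1/w_i \mid \beta_i = 1 \}$. At the last of these points some
$x_i$ vanishes, so it is not a local minimiser. Thus statement~\ref{st:Multiplier} fails.

\textbf{Part 2.} Let $F(z) = 0$. If $z$ lies in a common closed orthant with some $x \in \Omega(q)$, then
$x + tz \in \Omega(q)$ for all $t \ge 0$. Conversely, for any $x$ the point $x + tz$ lies in a common closed orthant with
$z$ when $t$ is large. By Theorem~\ref{thrm:Gowda}, the error bound therefore holds if and only if every point of
$\Omega(0)$ lies in a closed orthant that meets $\Omega(q)$. This is a $\forall\exists$ statement about sign vectors whose
predicate is decidable by linear programming. So the problem is in $\Pi_2^p$.

Deciding $\forall u \exists v \, \varphi(u, v)$ for $\varphi$ in conjunctive normal form is $\Pi_2^p$-complete
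\cite{Stockmeyer}. Adding one new universal variable to all clauses, we may assume that $\varphi$ is satisfiable. Encode
truth values by $\pm 1$ and consider the equations
\begin{gather*}
  |u_i| = 1, \qquad |v_j| = 1, \qquad \sum_{\ell \in \Gamma} \ell - |s_{\Gamma}| = 2 - \# \Gamma, \\
  p_i - u_i - w_i = 0, \qquad |p_i| - |u_i| - |w_i| = 0, \qquad |w_i| - |w_1| = 0,
\end{gather*}
where $\Gamma$ runs over the clauses and each literal $\ell$ stands for $\pm u_i$ or $\pm v_j$. In every solution,
$(u, v)$ satisfies $\varphi$ and $\sgn p_i = u_i$. Every satisfying assignment extends to a solution with $w = 0$ and
$p = u$.

The nonzero solutions of the homogeneous system are the points with $u = 0$, $v = 0$, $s = 0$ and $p = w = t\sigma$, where
$t > 0$ and all $\sigma_i = \pm 1$. Such a point shares a closed orthant with a solution of the original system if and
only if $\varphi(\sigma, v)$ holds for some $v$. Hence the error bound holds exactly when the quantified formula is true.
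\end{proof}

\section{Uniform error bounds for nonlinear perturbations}
\label{sect:Nonlinear}

Let $\Phi \colon \R^d \to \R^m$ be continuous with $\Phi(0) = 0$. We call a piecewise linear map $F$ a \textit{strict
approximation} of $\Phi$ at the origin if the remainder $R = \Phi - F$ satisfies
\begin{equation} \label{eq:Strict}
  \| R(x) - R(y) \| = o(\| x - y \|) \quad \text{as } x, y \to 0.
\end{equation}
After a translation, every composition of a $C^1$ outer map with a piecewise affine inner map has a strict approximation
at every point. Examples are the maps $\varphi(x^+, x^-)$ that describe nonlinear complementarity constraints, and the
normal maps $f(\Pi(x)) + x - \Pi(x)$ of variational inequalities, where $\Pi$ is the projection onto a polyhedral set.
The sets $K(x)$ and $\Lambda(x)$ below always refer to $F$.

\begin{theorem} \label{thrm:Nonlinear}
Let $F$ be a strict approximation of $\Phi$ at the origin. Then $\Phi$ has a uniform error bound near the origin if and
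only if $F$ has a global uniform error bound and, for all $x, y$ in some neighbourhood of the origin,
\begin{equation} \label{eq:Redundancy}
  K(x) = K(y), \quad \Phi(x) - \Phi(y) \perp \Lambda(x) \quad \implies \quad \Phi(x) = \Phi(y).
\end{equation}
In this case the supremum of the constants for $\Phi$ over all neighbourhoods of the origin equals the supremum of the
constants for $F$.
\end{theorem}

The first condition is decided by Proposition~\ref{prp:General} or, for absolute value maps, by
Theorem~\ref{thrm:Main}. To interpret the second, partition $\R^d$ into the finitely many sets on which $K(x)$ is
constant. On each of them $F$ takes values in the corresponding subspace $\Lambda$, so the components of $F$ orthogonal
to $\Lambda$ are redundant. Condition \eqref{eq:Redundancy} requires that the same components of $\Phi$ be functions of
the remaining ones. It is a purely qualitative condition and involves no estimates.

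The proof rests on three lemmas.

\begin{lemma} \label{lem:Necessity}
If $\Phi$ has a uniform error bound with constant $\tau$ near the origin, then $F$ has a global uniform error bound with
constant $\tau$, and \eqref{eq:Redundancy} holds near the origin.
\end{lemma}

\begin{proof}
Fix $x, y \in \R^d$. For small $t > 0$ there is $u_t$ with $\Phi(u_t) = \Phi(ty)$ and
$\tau \| u_t - tx \| \le \| \Phi(tx) - \Phi(ty) \|$. The points $u_t / t$ are bounded. Any of their limit points $u$, as
$t \downarrow 0$, satisfies $F(u) = F(y)$ and $\tau \| u - x \| \le \| F(x) - F(y) \|$. This proves the first claim.

Next we show that near the origin
\begin{equation} \label{eq:Saturation}
  \Phi(x) = \Phi(y) \implies K(x) = K(y).
\end{equation}
Otherwise there are sequences $x_n, y_n \to 0$ with constant sign vectors and a vector $h$ such that
$\Phi(x_n) = \Phi(y_n)$ and $w := F'(x_n; h) \notin K(y_n)$. Choose $t_n \downarrow 0$ with
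$t_n / \min\{ \mu(x_n), \mu(y_n) \} \to 0$. By \eqref{eq:Exact} and \eqref{eq:Strict},
\[
  \Phi(x_n + t_n h) - \Phi(y_n) = t_n w + o(t_n).
\]
The error bound gives a bounded sequence $k_n$ with $\Phi(y_n + t_n k_n) = \Phi(x_n + t_n h)$. Using \eqref{eq:Exact} and
\eqref{eq:Strict} again, we get $F'(y_n; k_n) \to w$. This is impossible, since $K(y_n)$ is a fixed closed set that does
not contain $w$.

Suppose now that \eqref{eq:Redundancy} fails in every neighbourhood of the origin. Then there are $x_n, y_n \to 0$ with
$K(x_n) = K(y_n)$ such that $r_n = \Phi(y_n) - \Phi(x_n)$ is nonzero and orthogonal to $\Lambda(x_n)$. Take $u_n$ with
$\Phi(u_n) = \Phi(y_n)$ and $\tau \| u_n - x_n \| \le \| r_n \|$. By \eqref{eq:Saturation}, $K(u_n) = K(x_n)$ for large
$n$, so $F(u_n) - F(x_n) \in \Lambda(x_n)$ by \eqref{eq:ValueInLambda}. But
$r_n = F(u_n) - F(x_n) + o(\| r_n \|)$, which contradicts the orthogonality.
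\end{proof}

In the next two lemmas we assume that $F$ has a global uniform error bound with constant $\tau$ and that
\eqref{eq:Redundancy} holds near the origin. The first of them turns \eqref{eq:Redundancy} into an estimate by means of
Graves' iteration (see \cite{DontchevRockafellar}).

\begin{lemma} \label{lem:Flat}
Let $x_n, y_n \to 0$, $K(x_n) = K(y_n)$, and $r_n = \Phi(y_n) - \Phi(x_n)$. If $\| r_n \| / \mu(x_n) \to 0$, then
$\dist(r_n, \Lambda(x_n)) = o(\| r_n \|)$.
\end{lemma}

\begin{proof}
Fix a large $n$ and omit it from the notation. Then $2 \| r \| / \tau < \mu(x)$. Moreover, $y$ and the closed ball of
radius $2 \| r \| / \tau$ about $x$ lie in a neighbourhood of the origin on which \eqref{eq:Redundancy} holds and $R$ is
Lipschitz with constant $\tau/2$. Let $P$ be the orthogonal projection onto $\Lambda(x)$.

Put $h_0 = 0$. Given $h_j$ with $F'(x; h_j) \in \Lambda(x)$, let $e_j = P(\Phi(y) - \Phi(x + h_j))$. Since
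$\Lambda(x) \subseteq K(x)$, Lemma~\ref{lem:Derivatives} provides $h_{j+1}$ with
\[
  F'(x; h_{j+1}) = F'(x; h_j) + e_j \in \Lambda(x), \qquad \tau \| h_{j+1} - h_j \| \le \| e_j \|.
\]
As long as $x + h_j$ and $x + h_{j+1}$ lie in the ball, \eqref{eq:Exact} gives
\[
  e_{j+1} = P\big( R(x + h_j) - R(x + h_{j+1}) \big),
\]
so that $\| e_{j+1} \| \le \| e_j \| / 2$. By induction, $\| e_j \| \le 2^{-j} \| r \|$ and all iterates stay in the ball.

The limit $h$ of the sequence $h_j$ satisfies $\| h \| \le 2 \| r \| / \tau$, $F'(x; h) \in \Lambda(x)$, and
$\Phi(y) - \Phi(x + h) \perp \Lambda(x)$. The second statement of Lemma~\ref{lem:Derivatives}, with $k = 0$, shows that
$K(x + h) = K(y)$. Hence $\Phi(x + h) = \Phi(y)$ by \eqref{eq:Redundancy}, that is,
\[
  r = F'(x; h) + \big( R(x + h) - R(x) \big).
\]
The first term lies in $\Lambda(x)$, and the second is $o(\| r \|)$ as $n \to \infty$.
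\end{proof}

Arbitrary points $x$ and $y$ need not satisfy the assumptions of Lemma~\ref{lem:Flat}, and the difference $R(x) - R(y)$
may be much larger than the residual $\Phi(x) - \Phi(y)$. We therefore build up the two points one scale at a time. The
iterated directional derivatives that appear are familiar from lexicographic differentiation \cite{Nesterov}.

\begin{lemma} \label{lem:Scales}
Let $x_n, y_n \to 0$ and $\rho_n = \| \Phi(y_n) - \Phi(x_n) \| > 0$. Then, along a subsequence, there are points $u_n$
with
\[
  \| u_n - x_n \| \le (\tau^{-1} + o(1)) \rho_n, \qquad \| \Phi(u_n) - \Phi(y_n) \| = o(\rho_n).
\]
\end{lemma}

\begin{proof}
\textbf{Separation of scales.} Passing to a subsequence, we may assume that $(\Phi(y_n) - \Phi(x_n)) / \rho_n$ converges
to a unit vector $e$ and that, for some $s \ge 0$,
\begin{equation} \label{eq:Expansion}
  (x_n, y_n) = \sum_{j = 1}^{s + 1} t_n^j (h^j, k^j) + o(\rho_n).
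\end{equation}
Here the numbers $t_n^j$ are positive and tend to zero, $t_n^{j+1} / t_n^j \to 0$, and $t_n^{s+1} = \rho_n$.

To obtain this expansion, start with the remainder $(x_n, y_n)$. If the remainder divided by $\rho_n$ has a convergent
subsequence, call the limit $(h^{s+1}, k^{s+1})$ and stop. Otherwise pass to a subsequence along which the normalised
remainder converges to a unit vector $(h^j, k^j)$, and subtract from the remainder its orthogonal projection
$t_n^j (h^j, k^j)$ onto this vector. The new remainder and $\rho_n$ are both $o(t_n^j)$. The unit vectors obtained are
pairwise orthogonal, so the process stops.

For $0 \le j \le s$ put $(x_n^j, y_n^j) = \sum_{i \le j} t_n^i (h^i, k^i)$, so that $x_n^0 = y_n^0 = 0$. For any vector
$l$, the sequence $\langle l, x_n^j \rangle$ either vanishes or is asymptotic to $t_n^i \langle l, h^i \rangle$, where
$i \le j$ is the first index with $\langle l, h^i \rangle \ne 0$. Hence, for large $n$, the point $x_n^j$ has a constant
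sign vector, $t_n^{j+1} / \mu(x_n^j) \to 0$, and for $j < s$ the point $x_n^{j+1}$ has the sign vector of
$x_n^j \circ h^{j+1}$. The same holds for $y_n^j$. We drop the index $n$ from objects that depend only on these sign
vectors.

By \eqref{eq:Exact}, \eqref{eq:Strict} and \eqref{eq:Expansion}, for $0 \le j \le s$ we have
\begin{equation} \label{eq:OneScale}
  \Phi(x_n) - \Phi(x_n^j) = t_n^{j+1} \big( F'(x^j; h^{j+1}) + o(1) \big),
\end{equation}
and similarly for $y_n$. With $w_n^j = (\Phi(y_n^j) - \Phi(x_n^j)) / t_n^{j+1}$ it follows that
\begin{equation} \label{eq:Balance}
  \frac{\Phi(y_n) - \Phi(x_n)}{t_n^{j+1}} = w_n^j + F'(y^j; k^{j+1}) - F'(x^j; h^{j+1}) + o(1).
\end{equation}
The left-hand side tends to $0$ if $j < s$ and to $e$ if $j = s$. So $w_n^j$ converges to some $w^j$.

\textbf{Induction over the scales.} We claim that $K(x^j) = K(y^j)$ and $w^j \in \Lambda(x^j)$ for $0 \le j \le s$. The
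equality is trivial for $j = 0$. Suppose that it holds for some $j$. Since
$\Phi(y_n^j) - \Phi(x_n^j) = O(t_n^{j+1})$, Lemma~\ref{lem:Flat} applies to $x_n^j$ and $y_n^j$ and gives
$w^j \in \Lambda(x^j)$. If $j < s$, then \eqref{eq:Balance} yields
\[
  F'(x^j; h^{j+1}) - F'(y^j; k^{j+1}) = w^j \in \Lambda(x^j),
\]
and $K(x^{j+1}) = K(y^{j+1})$ by Lemma~\ref{lem:Derivatives}. This proves the claim.

\textbf{The last scale.} For $j = s$, relation \eqref{eq:Balance} and the claim give
\[
  F'(x^s; h^{s+1}) + e = w^s + F'(y^s; k^{s+1}) \in \Lambda(x^s) + K(x^s) = K(x^s).
\]
By Lemma~\ref{lem:Derivatives} there is $h$ with $F'(x^s; h) = F'(x^s; h^{s+1}) + e$ and $\| h - h^{s+1} \| \le 1/\tau$.
Put $u_n = x_n^s + \rho_n h$. Then $u_n - x_n = \rho_n (h - h^{s+1} + o(1))$. Also
$\Phi(u_n) - \Phi(x_n^s) = \rho_n (F'(x^s; h) + o(1))$, so \eqref{eq:OneScale} gives
\[
  \Phi(u_n) - \Phi(x_n) = \rho_n e + o(\rho_n) = \Phi(y_n) - \Phi(x_n) + o(\rho_n). \qedhere
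\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm:Nonlinear}]
Lemma~\ref{lem:Necessity} gives the necessity and one inequality between the constants. Conversely, let $F$ have a global
uniform error bound with constant $\tau$, let \eqref{eq:Redundancy} hold, and fix $\varepsilon \in (0, 1)$. There is a
ball $U$ about the origin such that for all $x, y \in U$ some point $u$ satisfies
\[
  \tau \| u - x \| \le (1 + \varepsilon) \| \Phi(x) - \Phi(y) \|, \qquad
  \| \Phi(u) - \Phi(y) \| \le \varepsilon \| \Phi(x) - \Phi(y) \|.
\]
Indeed, a sequence of counterexamples tending to the origin would contradict Lemma~\ref{lem:Scales}.

Keep $y$ fixed and iterate the step $x \mapsto u$. The total length of the steps is at most
\[
  \frac{1 + \varepsilon}{(1 - \varepsilon) \tau} \| \Phi(x) - \Phi(y) \|.
\]
If $x$ and $y$ lie in a sufficiently small ball, the iterates therefore stay in $U$ and converge to a point of
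$\Phi^{-1}(\Phi(y))$. Thus $\Phi$ has a uniform error bound near the origin with constant
$\tau (1 - \varepsilon)/(1 + \varepsilon)$.
\end{proof}

We can now say exactly when the approximation alone guarantees the bound.

\begin{corollary} \label{crlr:Robust}
For a piecewise linear map $F$ the following statements are equivalent:
\begin{enumerate}
\item every map with strict approximation $F$ has a uniform error bound near the origin;
\item $K(x) = \R^m$ whenever $F^{-1}(F(x)) \ne \{ x \}$.
\end{enumerate}
If $F$ is an absolute value map, then $K(x)$ can be replaced by $C(x)$ in the second statement.
\end{corollary}

\begin{proof}
Assume the first statement. By Theorem~\ref{thrm:Nonlinear}, $F$ has a global uniform error bound. Let $F(x) = F(y)$ with
$x_i \ne y_i$ for some $i$, so that $K(x) = K(y)$ by Proposition~\ref{prp:General}. If $K(x) \ne \R^m$, choose a nonzero
$e \perp \Lambda(x)$. The map $\Phi(u) = F(u) + u_i^3 e$ violates \eqref{eq:Redundancy} at the points $tx$ and $ty$ for
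all $t > 0$, which is a contradiction.

Assume the second statement. By Proposition~\ref{prp:General}, $F$ has a global uniform error bound with some constant
$\tau$. Let $x$ and $y$ be close to the origin and satisfy the hypotheses of \eqref{eq:Redundancy}. If $K(x) = \R^m$, then
$\Lambda(x) = \R^m$ and the conclusion is trivial. Otherwise $F^{-1}(F(x)) = \{ x \}$. With $P$ the orthogonal projection
onto $\Lambda(x)$, relation \eqref{eq:ValueInLambda} gives
\[
  \tau \| x - y \| \le \| F(x) - F(y) \| = \| P(R(x) - R(y)) \| \le \frac{\tau}{2} \| x - y \|,
\]
so $x = y$. Hence Theorem~\ref{thrm:Nonlinear} applies.

Finally, let $F$ be an absolute value map with $C(x) = \R^m$ whenever $F^{-1}(F(x)) \ne \{ x \}$, and let $F(x) = F(y)$,
$x \ne y$. By Lemma~\ref{lem:Convexification}, $K(x) = K(y)$. So for each $h$ there is $k$ such that, for small
$\varepsilon > 0$, the distinct points $x + \varepsilon h$ and $y + \varepsilon k$ have the same image. Thus
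$C(x \circ h) = \R^m$ for all $h$, and $K(x) = \R^m$ by Lemma~\ref{lem:Invariance}.
\end{proof}

Open maps and injective maps satisfy the condition of Corollary~\ref{crlr:Robust}, and for them its conclusion is
classical \cite{DontchevRockafellar}. The first map of Example~\ref{ex:Nonconvex} satisfies the condition but belongs to
neither class.

\begin{remark}
Let $F$ be an absolute value map in general position, meaning that any set of at most $m$ of the columns $v_{i,\pm}$ is
linearly independent. Then \eqref{eq:Redundancy} can be omitted from Theorem~\ref{thrm:Nonlinear}. Indeed, let $F$ have a
uniform error bound, and let $F(x) = F(y)$ with $x \ne y$. The columns that generate $L(x)$ and $L(y)$ are linearly
dependent, so they span $\R^m$. They lie in $\Lambda(x) = \Lambda(y)$, whence $K(x) = \R^m$, and
Corollary~\ref{crlr:Robust} applies.
\end{remark}

\begin{example}
Let $\Phi(x) = (|x_1|, |x_2| + \psi(x_1))$, where $\psi$ is $C^1$ and $\psi(0) = \psi'(0) = 0$. The approximation
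$F(x) = |x|$ has a uniform error bound. Condition \eqref{eq:Redundancy} is a restriction only on the set
$\{ x_1 \ne 0, \: x_2 = 0 \}$, where $\Lambda(x) = \R \times \{ 0 \}$. Hence $\Phi$ has a uniform error bound near the origin
if and only if $\psi$ is even near zero.
\end{example}

\section{Error bounds for systems of smooth equalities and inequalities}
\label{sect:Smooth}

Let $g \colon \R^n \to \R^m$ be a $C^1$ map, let $\{ 1, \ldots, m \}$ be the disjoint union of $E$ and $I$, and put
\[
  \Omega(q) = \{ u \mid g_E(u) = q_E, \; g_I(u) \le q_I \}.
\]
We take the origin as the reference point. Inactive inequalities play no role locally, so we assume that $g(0) = 0$.

Choose $E_0 \subseteq E$ such that the gradients $\nabla g_i(0)$, $i \in E_0$, form a basis of the span of
$\nabla g_i(0)$, $i \in E$. The condition RCPLD \cite{Andreani} holds at the origin if, in some neighbourhood of it,
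\begin{enumerate}
\item[(a)] the family $\{ \nabla g_i(u) \}_{i \in E}$ has constant rank;
\item[(b)] the family $\{ \nabla g_i(u) \}_{i \in E_0 \cup S}$ is linearly dependent for every $S \subseteq I$ such that
$\sum_{i \in E_0 \cup S} \lambda_i \nabla g_i(0) = 0$ for some nonzero $\lambda$ with $\lambda_S \ge 0$.
\end{enumerate}

\begin{theorem}
The following statements are equivalent:
\begin{enumerate}
\item there are $\tau > 0$ and neighbourhoods $U \subseteq \R^n$ and $W \subseteq \R^m$ of the origins such that
\[
  \tau \dist(u, \Omega(q)) \le \| g_E(u) - q_E \| + \| (g_I(u) - q_I)^+ \|
\]
for all $u \in U$ and all $q \in W$ with $\Omega(q) \cap U \ne \emptyset$;
\item RCPLD holds at the origin.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part 1.} Put $\Phi(u, s) = (g_E(u), g_I(u) + |s|)$. The slack variable argument from the proof of
Lemma~\ref{lem:Reduction}, applied near the origin, shows that the first statement holds if and only if $\Phi$ has a
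uniform error bound near the origin. Let $J$ be the Jacobian matrix of $g$ at $0$. The map $\Phi$ has the strict
approximation $F(u, s) = (J_E u, J_I u + |s|)$, which has a global uniform error bound by Hoffman's theorem and
Lemma~\ref{lem:Reduction}. By Theorem~\ref{thrm:Nonlinear}, the first statement is equivalent to \eqref{eq:Redundancy}.

Let $M = \{ \lambda \mid J^{\top} \lambda = 0, \: \lambda_I \ge 0 \}$. Call $S \subseteq I$ \textit{positive} if
$S = \{ i \in I \mid \lambda_i > 0 \}$ for some $\lambda \in M$. In particular, the empty set is positive. For a positive
$S$ put $M_S = \{ \lambda \in M \mid \lambda_{I \setminus S} = 0 \}$ and
\[
  D_S(u) = \Big\{ \lambda \Bigm| \sum_i \lambda_i \nabla g_i(u) = 0, \; \lambda_{I \setminus S} = 0 \Big\}.
\]
Some element of $M_S$ is strictly positive on $S$, so $\linhull M_S = D_S(0)$.

The cone $K(u, s)$ is convex, and its dual cone is $\{ \lambda \in M \mid \lambda_i s_i = 0, \: i \in I \}$. This dual cone
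equals $M_S$, where $S$ is the largest positive set on which $s$ vanishes. Hence $K(u, s)$ and $S$ determine each other,
and $\Lambda(u, s)^{\perp} = D_S(0)$. Writing $T = E \cup S$, we conclude that \eqref{eq:Redundancy} is equivalent to the
implications
\begin{equation} \label{eq:SmoothRedundancy}
  J_T^{\top} \big( g_T(u) - g_T(u') \big) = 0 \implies g_T(u) = g_T(u')
\end{equation}
for all positive $S$ and all $u, u'$ near the origin. To derive \eqref{eq:SmoothRedundancy} from \eqref{eq:Redundancy},
choose small $s, s'$ that vanish exactly on $S$ and make the components of $\Phi(u, s)$ and $\Phi(u', s')$ outside $T$
equal. The reverse implication is immediate.

The map $u \mapsto J_T^{\top} g_T(u)$, with values in the range of $J_T^{\top}$, is a submersion at the origin. In local
coordinates in which it is a projection, \eqref{eq:SmoothRedundancy} says that $g_T$ does not depend on the remaining
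coordinates. This holds if and only if the Jacobian of $g_T$ has constant rank near the origin. So the first statement of
the theorem is equivalent to the condition
\begin{equation} \label{eq:ConstantRank}
  \dim D_S(u) = \dim D_S(0) \quad \text{for all positive } S \text{ and all } u \text{ near } 0.
\end{equation}

\textbf{Part 2.} Assume \eqref{eq:ConstantRank}. Taking $S = \emptyset$ gives (a). Let $S$ and $\lambda$ be as in (b), and
put $S' = \{ i \in S \mid \lambda_i > 0 \}$. This set is positive. The gradients indexed by $E \cup S'$ have rank less than
$\# E_0 + \# S'$ at the origin, and hence nearby. This gives (b).

Conversely, assume RCPLD and let $S$ be positive. The cone $M_S$ is the sum of $D_{\emptyset}(0)$ and the pointed cone
$\{ \lambda \in M_S \mid \lambda_{E \setminus E_0} = 0 \}$. So $D_S(0)$ is spanned by $D_{\emptyset}(0)$ and the extreme
rays of this pointed cone. By (a), each vector of $D_{\emptyset}(0)$ extends to a continuous selection of
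$D_{\emptyset}(u)$.

Let $\lambda$ span an extreme ray, and put $S' = \{ i \in I \mid \lambda_i > 0 \}$. By extremality, the linear relations
among $\nabla g_i(0)$, $i \in E_0 \cup S'$, form a one-dimensional space. By (b) and the lower semicontinuity of rank, the
same is true at all nearby points. Hence $\lambda$ also extends to a continuous selection of $D_S(u)$. Thus a basis of
$D_S(0)$ extends continuously, and $\dim D_S(u) \ge \dim D_S(0)$ near the origin. The opposite inequality always holds
near the origin, so \eqref{eq:ConstantRank} follows.
\end{proof}

\end{document}
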